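# Finding a Local Minimum of a One-hidden-layer ReLU Network Is PLS-complete, Even on Perturbed Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** For one-hidden-layer ReLU networks with squared loss, we prove that finding a local minimum no worse than a given initial point is PLS-complete in every fixed input dimension $d\ge7$. The hardness survives arbitrary inverse-polynomial perturbations of all inputs and labels. Hence no algorithm has polynomial smoothed running time, unless all of PLS can be solved in randomized polynomial time. Furthermore, we give datasets on which, after any such perturbation, every descent path from the initial point to a local minimum has exponential length.

## I. Introduction

Globally minimizing the training loss of a one-hidden-layer ReLU network is NP-hard, already in two dimensions [1]. Local search has a more modest goal: from given initial weights, lower the loss until no small change helps. It is a basic question whether this goal can be reached efficiently.

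Much is known about *recognizing* the end of such a search. Yun, Sra and Jadbabaie [2] gave a test that certifies second-order stationarity or returns a descent direction, and proposed to alternate it with a first-order method. Tian and So [3] gave robust stationarity tests that serve as stopping rules. These results do not bound the duration of the search. To our knowledge, the complexity of *finding* a local minimum of this loss has remained open.

A worst-case lower bound would answer only part of the question, because data are noisy. For local Max-Cut on complete graphs [4], the $k$-means method [5] and many other problems [6], a little noise makes local search run in polynomial time, in the sense of smoothed analysis [7]. One might expect the same for ReLU networks.

In this work we settle both the worst-case and the smoothed question. Our contributions are as follows.

- We show that the problem belongs to the class PLS of polynomial local search problems. This holds for all data in fixed dimension, and for data in general position in any dimension.
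- We prove that it is PLS-hard in every fixed dimension $d\ge7$, even after every input and label is perturbed by an inverse-polynomial amount. No bound on the norm of the solution is assumed, and inverse-polynomial accuracy in the weights is already hard.
- We construct perturbation-stable instances on which every descent path to a local minimum has exponential length. This needs no complexity assumption.

Section II describes the model. Section III proves membership in PLS, Section IV proves hardness, and Section V treats descent paths. Two longer proofs are deferred to Section VI. Section VII discusses related work.

## II. Network Model and Preliminaries

### A. One-hidden-layer ReLU Networks

Write $[N]=\{1,\dots,N\}$ and $[u]_+=\max(u,0)$. The samples are $(\mathbf x_i,y_i)\in\mathbb R^d\times\mathbb R$, $i\in[N]$. A network with parameters $\theta=(z_j,\mathbf w_j,b_j)_{j\in[K]}$ has output and loss

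$$f(\mathbf x)=\sum_{j=1}^K z_j[\mathbf w_j\cdot\mathbf x+b_j]_+,\qquad L(\theta)=\sum_{i=1}^N\rho_i^2,\qquad \rho_i=f(\mathbf x_i)-y_i .$$

Let $s_j\in\{\pm1\}$ be the sign of $z_j$, with $s_j=1$ if $z_j=0$, and put $u_j(\mathbf x)=|z_j|(\mathbf w_j\cdot\mathbf x+b_j)$. Then $f=\sum_js_j[u_j]_+$. A **cell** is obtained by fixing all $s_j$ and choosing, for each pair $(i,j)$, one of the constraints $u_j(\mathbf x_i)\ge0$ or $u_j(\mathbf x_i)\le0$. On a cell the outputs are linear in the coefficients of the $u_j$, so $L$ is a convex quadratic in these coefficients [8], [9].

We call a point **stationary** if the one-sided derivative in every direction is nonnegative. Every local minimum is stationary. This notion is stronger than Clarke stationarity.

**Problem LocalMin.** Given rational samples and rational initial parameters $\theta_0$, find a rational local minimum $\theta$ of $L$ with $L(\theta)\le L(\theta_0)$.

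The inequality is what any descent method guarantees. Without it the problem is trivial, since a network whose neurons are all strictly inactive is a local minimum.

### B. Local Search and Perturbations

A problem in PLS [10] has states of polynomial length and polynomial-time algorithms for three tasks: producing an initial state, evaluating a cost, and producing a cheaper neighbor if one exists. The goal is a state with no cheaper neighbor.

In the problem FLIP, a Boolean circuit assigns to each $\mathbf v\in\{\pm1\}^n$ an integer $C(\mathbf v)$ with bits $C_1,\dots,C_m$, most significant first. The goal is a vertex $\mathbf v$ at which no single flip lowers $C$. FLIP is PLS-complete [10].

We use a slightly more flexible format. A **search instance** consists of:

- a circuit for an injective cost $C$;
- a set $\mathcal F$ of triples $(i,j,\epsilon)$ with $i\ne j$, each forbidding the flip of coordinate $i$ when $v_j=\epsilon$;
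- a circuit $S$ such that $S(\mathbf v)$ either equals $\mathbf v$ or arises from $\mathbf v$ by one permitted flip that lowers $C$.

A **solution** is a vertex with $S(\mathbf v)=\mathbf v$. FLIP reduces to this format: append the bits of $\mathbf v$ to the cost as least significant bits, take $\mathcal F=\emptyset$, and let $S$ make the first improving flip.

We denote the instance size by $M\ge n,m$, and pad so that $M$ exceeds a large constant. The notation $O^*(x)$ stands for a quantity of absolute value at most $\mathrm{poly}(M)\,x$.

A **$\sigma$-perturbation** of a dataset changes each coordinate of each input, and each label, by at most $\sigma$. Tildes denote perturbed objects.

## III. Finding a Local Minimum Is in PLS

For an affine function $\delta$ on $\mathbb R^d$, define

$$D_j(\delta)=2s_j\Big(\sum_{i:\,u_j(\mathbf x_i)>0}\rho_i\,\delta(\mathbf x_i)+\sum_{i:\,u_j(\mathbf x_i)=0}\rho_i\,[\delta(\mathbf x_i)]_+\Big).$$

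The following criterion is essentially known; compare [2], [9], [11].

**Lemma 1.** *If all $z_j\neq0$, then $\theta$ is a local minimum if and only if $D_j(\delta)\ge0$ for all $j$ and $\delta$.*

**Theorem 1.** *LocalMin is in PLS for every fixed $d$. The same holds for unrestricted $d$ under the promise that every set of at most $d+1$ inputs is affinely independent.*

### A. Proofs of Lemma 1 and Theorem 1

**Proof of Lemma 1.** Near $\theta$ the signs $s_j$ are constant, and all small changes $u_j\to u_j+\delta_j$ are attainable. For such changes, the loss increases by exactly $\sum_jD_j(\delta_j)+\sum_i(\Delta f(\mathbf x_i))^2$. The last sum is nonnegative and of second order, and each $D_j$ is positively homogeneous. Both implications follow. ∎

**Proof of Theorem 1.** The states are the cells. A rational minimizer of a convex quadratic program can be computed exactly in polynomial time [12]. Fix such an algorithm, and realize its minimizer on each cell with $z_j=s_j$. The cost of a cell is its minimal loss. These costs have polynomial bit length, so scaling and rounding turns them into integers in the same order.

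The initial state is a cell containing $\theta_0$. Every more expensive cell gets the initial cell as its neighbor. For any other cell, we apply Lemma 1 at its minimizer. If the criterion holds, we have a solution. If $D_j(\delta)<0$, then moving $u_j$ slightly in direction $\delta$ lowers the loss. A cell containing the beginning of this move is therefore cheaper, and we take it as the neighbor.

It remains to test the criterion. For fixed $d$, the hyperplanes $\{\delta:\delta(\mathbf x_i)=0\}$ divide $\mathbb R^{d+1}$ into polynomially many cones, which can be enumerated in polynomial time. On each cone $D_j$ is linear, so one linear program per cone suffices.

For data in general position we use the test of [2]. First replace any $u_j\equiv0$ by the constant $-1$, which preserves the loss. Each $u_j$ now vanishes on at most $d$ inputs. The values of $\delta$ at these inputs extend to a linear coordinate system, in which $D_j$ is a sum of univariate positively homogeneous functions. It is enough to test the $2(d+1)$ signed coordinate directions. ∎

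## IV. Finding a Local Minimum Is PLS-hard on Perturbed Data

**Theorem 2.** *Fix $d\ge7$. From a search instance one can compute in polynomial time $N$ samples in the unit ball, initial parameters $\theta_0$ of width $K=\Theta(N)$, and a number $\sigma\ge1/\mathrm{poly}(N)$, with the following property.*

*Take any $\sigma$-perturbation of the samples and any stationary point $\theta$ of the perturbed loss with $L(\theta)\le L(\theta_0)$. Then a solution of the search instance can be computed in polynomial time from any entrywise $1/(100K)$-approximation of the vectors $z_j\mathbf w_j$.*

**Corollary 1.** *For every fixed $d\ge7$, LocalMin is PLS-complete. Moreover, suppose that independent $\mathcal N(0,\sigma'^2)$ noise, truncated to polynomially many bits, is added to all input coordinates and labels. If some algorithm solves every instance so perturbed with probability at least $1/\mathrm{poly}(N)$, in time polynomial in the input length and $1/\sigma'$, then every problem in PLS can be solved in randomized polynomial time.*

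The width is within a constant factor of the largest possible, since $N$ distinct inputs can be interpolated by linear algebra when $K\ge N$ [13].

The idea is that an inactive ReLU contributes exactly zero, even on perturbed data. We arrange that each sample activates at most three neurons and imposes one gate equation on their slopes. Noise then changes the coefficients of a circuit but creates no new wires. Exponentially separated priorities are produced by long chains of halving gates, which tolerate such changes.

### A. A Circuit That Tolerates Perturbations

A **circuit** has real inputs $\mathbf t=(t_1,\dots,t_n)$ and an acyclic sequence of gates. Inputs and gates are called nodes, and $\phi_k$ is the value of node $k$. There are two kinds of gates:

$$\phi_k=a_0+\sum_{l\in\mathrm{In}(k)}a_l\phi_l\quad\text{with }|\mathrm{In}(k)|\le2,\qquad\qquad \phi_k=[\phi_l]_+ .$$

A **$\xi$-perturbation** of the circuit multiplies each coefficient $a_l$, $l\in\mathrm{In}(k)$, by a factor in $[1-\xi,1+\xi]$ and shifts each $a_0$ by at most $\xi$. It replaces each ReLU gate by $a[\phi_l+\beta]_++\beta'$, where $|a-1|,|\beta|,|\beta'|\le\xi$. We call the additive changes the **shifts**.

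Call $\mathbf t$ **admissible** if three conditions hold: all $|t_j|<7$; at most one coordinate has $|t_i|\le3$; and if there is such a coordinate, its flip is permitted by the signs of the others. Let $\mathbf t^0=(-5,\dots,-5)$.

**Lemma 2.** *From a search instance one can compute in polynomial time an integer $B=O^*(1)$ and a circuit $\Phi$ with at least $M$ gates. Its coefficients satisfy $1/B\le|a_l|\le B$ and $|a_0|\le B$. For each $j$, a gate computing $t_j/B$ feeds a ReLU gate. At $\mathbf t^0$ the node values have polynomial bit length, and $0\le\Phi(\mathbf t^0)\le2^{-M}$.*

*There is $\xi_0=1/\mathrm{poly}(M)$ such that the following hold for all $\xi\le\xi_0$, all $\xi$-perturbations $\tilde\Phi$ and all $\mathbf t\in[-10,10]^n$.*

*(a) All gate values lie in $[-1,1]$, $\tilde\Phi(\mathbf t)\ge-O^*(\xi)$, and $\tilde\Phi(\mathbf t)$ is an $O^*(1)$-Lipschitz function of the shifts.*

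*(b) If $\tilde\Phi(\mathbf t)\le1/(10B)$, then $\mathbf t$ is admissible.*

*(c) If in addition $\mathbf t$ is stationary for $\tilde\Phi$, then all $|t_j|\ge1$ and $\operatorname{sign}(\mathbf t)$ is a solution.*

The proof is given in Section VI.

### B. Samples That Fix the Role of Every Neuron

Identify $\mathbf x=(x_0,\dots,x_{d-1})$ with the polynomial $\mathbf x(X)=\sum_ax_aX^a$, and let $\mathbf e_0,\dots,\mathbf e_{d-1}$ be the standard basis. For $j\in[K]$ define the linear form $\ell_j(\mathbf x)=\mathbf x(j)$. Note that $\ell_j(\mathbf e_0)=1$.

**Lemma 3.** *In time $\mathrm{poly}(K)$ one can construct a set of $O(K)$ samples, called the frame, whose inputs are integer vectors of norm $\mathrm{poly}(K)$. It consists of:*

- *for each $j$, $d$ affinely independent **anchors** of type $j$, with label $1$, $\ell_j=0$, and $\ell_l\le-2$ for all $l\ne j$;*
- ***guards**, with label $0$ and $\ell_l\le-1$ for all $l$. For each $j$, some guard has $\ell_j=-1$.*

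*There is $\eta_0=1/\mathrm{poly}(K)$ with the following property. Suppose a network of width $K$ has all residuals at most $\eta_0$ in absolute value on an $\eta_0$-perturbation of the frame. Then, after renumbering the neurons, every $z_j$ is positive and $u_j<0$ on all perturbed anchors of types other than $j$.*

The proof is also given in Section VI. The lemma applies to weights of any magnitude.

### C. The Dataset

Take the circuit of Lemma 2. For each input add a **mirror gate** that computes $-t_i$ and feeds no other gate. Let $K$ be the total number of nodes, and let $o$ be the output node. Neuron $j$ is meant to represent node $j$ through

$$u_j=1+(10-\phi_j)\,\ell_j. \tag{1}$$

Given a nonempty $J\subseteq[K]$ with $|J|\le3$ and numbers $\mu_l\in[-1,1]$ for $l\in J$, let $P$ be the Lagrange polynomial with $P(l)=\mu_l$. Define

$$\mathbf x(X)=P(X)-(3K^2+2)\prod_{l\in J}(X-l)^2. \tag{2}$$

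This polynomial has degree at most $6$, so it lies in $\mathbb R^d$. It satisfies $\ell_l(\mathbf x)=\mu_l$ for $l\in J$. Since $|P|\le3K^2$ on $[K]$, it satisfies $\ell_l(\mathbf x)\le-2$ for $l\notin J$. This is the classical device behind the neighborliness of cyclic polytopes [14].

We use two parameters $\sigma\ll\eta$. First $\eta$ is chosen as a sufficiently small inverse polynomial in $M$, and then so is $\sigma/\eta$. The polynomials hidden in $O^*$ depend on neither choice. Put $\kappa=1/(100B)$ and $\nu=\eta/4$. The dataset consists of the frame and the following samples, whose inputs are given by (2).

| Sample | Prescribed values | Label |
|---|---|---|
| affine gate $k$ | $\mu_k=\kappa$, and $\mu_l=-\kappa a_l$ for $l\in\mathrm{In}(k)$ | $1+\lvert\mathrm{In}(k)\rvert+\kappa\big(10-10\sum_{l\in\mathrm{In}(k)}a_l-a_0\big)$ |
| ReLU gate $k$ with input $l$ | $\mu_k=1/10$, $\mu_l=-1/10$ | $2$ |
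| objective $(\mathbf x_*,y_*)$ | $\mu_o=-(1-\nu)/10$ | $0$ |

To illustrate, suppose that (1) holds with $z_j=1$ and all $|\phi_j|\le8$. Then the frame is fitted exactly. The residuals at the three kinds of samples are, respectively,

$$\kappa\Big(a_0+\sum_{l\in\mathrm{In}(k)}a_l\phi_l-\phi_k\Big),\qquad \frac{[\phi_l]_+-\phi_k}{10},\qquad \nu+\frac{1-\nu}{10}\,\phi_o .$$

Define $\theta_0$ in this way from the exact node values at $\mathbf t^0$. Its weights are $O^*(1)$. Hence on any $\sigma$-perturbation of the dataset,

$$L(\theta_0)\le\big(\nu+2^{-M}+O^*(\sigma)\big)^2+O^*(\sigma^2)\le\eta^2. \tag{3}$$

### D. The Loss on Its Sublevel Set

Fix a $\sigma$-perturbation. Let $\boldsymbol\rho$ be the vector of residuals at the anchors and gate samples, and let $\rho_*$ be the residual at the objective sample.

**Lemma 4.** *Let $L(\theta)\le\eta^2$, and number the neurons as in Lemma 3. Let $\alpha_j$ be the slope of $u_j$ along $\mathbf e_0$, and put $\phi_j=10-\alpha_j$.*

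*(a) The $\phi_j$ are the node values of an $O^*(\|\boldsymbol\rho\|+\sigma)$-perturbation $\tilde\Phi_{\boldsymbol\rho}$ at an admissible input $\mathbf t$, and $\tilde\Phi_{\boldsymbol\rho}(\mathbf t)\le1/(10B)$.*

*(b) We have $2\le\alpha_j\le18$, and the slope of $u_j$ along $\mathbf e_1$ is $j\alpha_j+O^*(\eta)$.*

*(c) Every small change of $(\mathbf t,\boldsymbol\rho)$ is realized by a change of $\theta$ that depends on it continuously and piecewise affinely. Under these changes,*

$$L=\mathrm{const}+\|\boldsymbol\rho\|^2+\big([\lambda]_+-\tilde y_*\big)^2,\qquad \lambda=\gamma\,\tilde\Phi_{\boldsymbol\rho}(\mathbf t)+\zeta(\boldsymbol\rho). \tag{4}$$

*Here $\gamma\in[1/20,1]$ is constant, $\zeta(\boldsymbol\rho)=\nu+O^*(\|\boldsymbol\rho\|+\sigma)$, and $\lambda$ is $O^*(1)$-Lipschitz in $\boldsymbol\rho$.*

**Proof.** *The neurons.* After the coordinate $x_0$ is deleted, the anchors of type $j$ are $d$ affinely independent integer points of $\mathbb R^{d-1}$. By Cramer's rule, any values at the perturbed anchors are attained by a unique affine function with zero slope along $\mathbf e_0$, and the interpolation map has norm $O^*(1)$.

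Let $\tilde\ell_j$ be the affine function with slope $1$ along $\mathbf e_0$ that vanishes on these perturbed anchors. Then $\tilde\ell_j-\ell_j$ has coefficients $O^*(\sigma)$. By Lemma 3, neuron $j$ is the only active neuron at these anchors. Therefore

$$u_j=1+\alpha_j\tilde\ell_j+g_j, \tag{5}$$

where $g_j$ has zero slope along $\mathbf e_0$. The coefficients of $g_j$ are $O^*(1)$-Lipschitz affine functions of $\boldsymbol\rho$, and they are of size $O^*(\|\boldsymbol\rho\|+\sigma)$.

At a guard with $\ell_j=-1$ we have $u_j\le f\le\eta+\sigma$, because all output weights are positive. By (5) this forces $\alpha_j\ge3/4$. So neuron $j$ is strictly inactive at every sample whose unperturbed input has $\ell_j\le-2$.

*The gates.* At the sample $\tilde{\mathbf x}$ of gate $k$, only neuron $k$ and its inputs can be active. Write $\tilde\mu_l=\tilde\ell_l(\tilde{\mathbf x})=\mu_l+O^*(\sigma)$. Neuron $k$ is strictly active, since $\tilde\mu_k$ and $\alpha_k$ are positive. If $\rho$ is the residual at this sample, then

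$$1+\tilde\mu_k(10-\phi_k)+g_k(\tilde{\mathbf x})+\sum_{l\in\mathrm{In}(k)}\big[1+\tilde\mu_l(10-\phi_l)+g_l(\tilde{\mathbf x})\big]_+=\tilde y+\rho. \tag{6}$$

We solve (6) for $\phi_k$, using that every $|\mu_l|$ is at least $1/\mathrm{poly}(M)$. For a ReLU gate, the result is a perturbed ReLU gate. For an affine gate whose input neurons are active, the result is a perturbed affine gate with coefficients $-\tilde\mu_l/\tilde\mu_k$. In both cases the multiplicative errors are $O^*(\sigma)$ and depend only on the data. The shifts are $O^*(1)$-Lipschitz affine functions of $\boldsymbol\rho$, of size $O^*(\|\boldsymbol\rho\|+\sigma)$.

We must check that the input neurons of affine gates are strictly active. For a mirror gate this holds because $\tilde\mu_l>0$. Both $t_i$ and its perturbed mirror value are at most $10-3/4$, so $\mathbf t\in[-10,10]^n$.

Now treat the other gates in order. The gates already treated form part of a $\xi_0$-perturbation, so by Lemma 2(a) every input of the next gate has $|\phi_l|\le10$. If that gate is affine, then $|\tilde\mu_l(10-\phi_l)|\le1/4$, and its input neurons are strictly active.

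*The objective.* Only neuron $o$ can be active at $\tilde{\mathbf x}_*$. By (5), $\lambda=u_o(\tilde{\mathbf x}_*)$ has the form in (4), with $\gamma=-\tilde\ell_o(\tilde{\mathbf x}_*)$ and $\zeta=1-10\gamma+g_o(\tilde{\mathbf x}_*)$. Since $\lambda\le\eta+\sigma$, we obtain $\tilde\Phi_{\boldsymbol\rho}(\mathbf t)\le O^*(\eta)\le1/(10B)$. Lemma 2(b) now gives (a). It follows that all $|\phi_j|\le8$, which together with (5) gives (b).

Since $\alpha_j\ge2$, all neurons are strictly inactive at all guards. Given a nearby pair $(\mathbf t,\boldsymbol\rho)$, determine the $g_j$ by interpolation and the $\phi_j$ by (6). Realize the resulting functions (5) with the $z_j$ held fixed. All strict activations and inactivations above persist. So the new network has the prescribed residuals $\boldsymbol\rho$, and the guards contribute a constant to the loss. This proves (4). The Lipschitz bound follows from Lemma 2(a). ∎

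### E. Proofs of Theorem 2 and Corollary 1

**Proof of Theorem 2.** Let $\theta$ be stationary with $L(\theta)\le L(\theta_0)$. By (3), Lemma 4 applies. A straight move of $(\mathbf t,\boldsymbol\rho)$ is initially a straight move of $\theta$, so the function (4) has no descent direction.

We claim that $\rho_*>\sigma$. Suppose not. Since $\rho_*=[\lambda]_+-\tilde y_*\ge-\sigma$, we have $|\rho_*|\le\sigma$. Keep $\mathbf t$ fixed and move $\boldsymbol\rho$ in the direction $-\boldsymbol\rho$. Stationarity gives

$$0\le-2\|\boldsymbol\rho\|^2+O^*(\sigma\|\boldsymbol\rho\|),$$

so $\|\boldsymbol\rho\|=O^*(\sigma)$. By Lemma 2(a) and (4), $\lambda\ge\nu-O^*(\sigma)>2\sigma$. Then $\rho_*>\sigma$, a contradiction.

Thus $\rho_*>\sigma$, and hence $\lambda>0$. With $\boldsymbol\rho$ fixed, the loss (4) is therefore locally a function of $\tilde\Phi_{\boldsymbol\rho}(\mathbf t)$ with positive derivative. So $\mathbf t$ is stationary for $\tilde\Phi_{\boldsymbol\rho}$. By Lemma 2(c), all $|t_i|\ge1$ and $\operatorname{sign}(\mathbf t)$ is a solution.

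By Lemma 4(b), the first two entries of $z_j\mathbf w_j$ are $\alpha_j\ge2$ and $j\alpha_j+O^*(\eta)$. Even with errors of $1/(100K)$, rounding their ratio identifies the node $j$. For each input node we then read off $\operatorname{sign}(10-\alpha_j)$.

Finally, divide all inputs, labels and biases, and $\sigma$, by a polynomial bound on the norms of the samples. This puts the data in the unit ball, multiplies the loss by a constant, and leaves the vectors $z_j\mathbf w_j$ unchanged. We have $N=\Theta(K)$ and $K\ge M$, so $\sigma\ge1/\mathrm{poly}(N)$. ∎

**Proof of Corollary 1.** Completeness follows from Theorem 1 and from Theorem 2 with zero perturbation. For the second statement take $\sigma'=\sigma/N$. The noise is a $\sigma$-perturbation except with probability at most $2N(d+1)e^{-N^2/2}$. So the assumed algorithm solves FLIP with inverse-polynomial probability. Solutions of FLIP can be checked, and repetition completes the proof. ∎

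## V. Exponentially Long Descent Paths

**Theorem 3.** *Fix $d\ge7$. For every $n$ there are $N=\mathrm{poly}(n)$ samples in the unit ball, initial parameters $\theta_0$ and a number $\sigma\ge1/\mathrm{poly}(n)$ such that the following holds for every $\sigma$-perturbation. Any continuous path in $\{L\le L(\theta_0)\}$ from $\theta_0$ to a stationary point needs at least $2^n$ cells to cover it, and has length at least $2^n$ in the coordinates $(z_j\mathbf w_j)_j$.*

**Proof.** Always permit the flip of coordinate $1$. Permit the flip of $i\ge2$ only if $v_{i-1}=1$ and $v_1=\dots=v_{i-2}=-1$. These rules can be expressed by a set $\mathcal F$. The permitted edges form the reflected Gray code, a Hamiltonian path of the cube starting at $(-1,\dots,-1)$. Let $C$ count the remaining steps and let $S$ take one step. Both have circuits of polynomial size, and the last vertex is the only solution. Apply the construction of Section IV.

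Lemma 4 applies at every point of the given path. By part (b), the numbering of the neurons is locally constant, and hence constant. So $\mathbf t$ moves continuously through admissible points. It starts at $\mathbf t^0$ and ends at a point whose signs give the last vertex, with all $|t_j|\ge1$.

Divide the admissible set into pieces. The piece of a vertex $\mathbf v$ consists of the points with all $v_jt_j\ge1$. The piece of a permitted edge in direction $i$ consists of the points with $|t_i|<1$ whose other signs agree with that edge. Two distinct pieces have intersecting closures only if they belong to an edge and one of its endpoints. Hence the path visits all $2^n$ vertex pieces.

Distinct vertex pieces are at distance at least $2$, which gives the length bound. At the sample of the ReLU gate fed by $t_j/B$, the preactivation of the input neuron is a positive multiple of $t_j/B+O^*(\eta)$. On the piece of $\mathbf v$ it has the strict sign $v_j$. So no cell contains points of the path from two different vertex pieces. ∎

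## VI. Missing Proofs

### A. Proof of Lemma 2

We first construct an unscaled circuit $\Psi$. Every input passes through an identity gate, and long sums are formed by repeated addition.

**Construction.** Write $|u|=[u]_++[-u]_+$ and $\operatorname{clip}(u)=[1-[1-u]_+]_+$. For $j\in[n]$ and $\epsilon=\pm1$, set

$$q_j=\operatorname{clip}(4-|t_j|),\qquad r_{j,\epsilon}=\operatorname{clip}(\tfrac12+8m\epsilon t_j).$$

We simulate Boolean circuits on the bits $r_{j,1}$, using $\operatorname{clip}(5-3p-3p')$ as a NAND gate. Let $\hat S_j$ be the simulated $j$th coordinate of $S$, converted affinely to the values $\pm1$. Let $\hat C_k^{i,\epsilon}$ be the simulated $k$th bit of a copy of $C$ whose $i$th input is hard-wired to $\epsilon$. Define

$$F_0=\sum_j\big[|t_j|-6\big]_++\sum_{i<j}\big[q_i+q_j-\tfrac32\big]_++\sum_{(i,j,\epsilon)\in\mathcal F}\big[q_i+r_{j,\epsilon}-\tfrac74\big]_+,$$

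$$E_{k,i,\epsilon}=\Big[1+k\epsilon t_i-20m\big(1-\hat C_k^{i,\epsilon}\big)-20m\sum_{j\ne i}\big[2-|t_j|\big]_+\Big]_+,$$

$$F_k=\operatorname{clip}\Big(\sum_{i,\epsilon}E_{k,i,\epsilon}-\tfrac12\Big)\quad(k\in[m]),\qquad F_{m+1}=\sum_j\big|t_j-8\hat S_j\big|.$$

The term $F_0$ enforces admissibility. The term $F_k$ interpolates the $k$th cost bit along the edges of the cube, and $F_{m+1}$ pulls toward the successor.

Choose $D=\mathrm{poly}(M)$ so that in every $1$-perturbation each $F_k$ is $2^D$-Lipschitz in $\mathbf t$ and in the shifts. Put $h=D+2M$ and

$$\Psi=F_0+2^{-h}\big(F_1+2^{-h}(F_2+\dots+2^{-h}F_{m+1})\big).$$

Each factor $2^{-h}$ is implemented by $h$ halving gates. In a $\xi$-perturbation,

$$\tilde\Psi=\sum_{k=0}^{m+1}\omega_k\tilde F_k+\omega,\qquad \omega_k=(1+O^*(\xi))\,2^{-hk},\quad \omega=O^*(\xi), \tag{7}$$

where $\omega_k$ and $\omega$ do not depend on $\mathbf t$. From now on $\xi$ is at most a sufficiently small inverse polynomial.

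**Effect of perturbations.** Call a quantity **frozen** if it is locally constant in $\mathbf t$. We use three facts.

1. A perturbed ReLU is nondecreasing, and is constant for arguments below $-\xi$. A perturbed clip has two breakpoints, within $O(\xi)$ of $0$ and $1$. Between them it is affine with slope $1+O(\xi)$. Outside them it is constant, with values within $O(\xi)$ of $0$ and $1$.
2. Suppose a Boolean subcircuit reads only coordinates with $|t_j|\ge1/(4m)$. Then all its clips are frozen and within $O^*(\xi)$ of the correct bits. This follows by induction: the ideal arguments of a NAND clip are $-1$, $2$ and $5$, so errors do not accumulate. For arbitrary $\mathbf t$, all clips still take values in $[-O(\xi),1+O(\xi)]$.
3. Apart from the Boolean subcircuits, the formulas for the $F_k$ have bounded nesting depth and polynomial coefficients. So they are evaluated with error $O^*(\xi)$.

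Below, $\approx$ means equality up to $O^*(\xi)$.

**Bounds.** By these facts, all gate values are $O^*(1)$ on $[-10,10]^n$, and every $\tilde F_k\ge-O^*(\xi)$. Hence $\tilde\Psi\ge-O^*(\xi)$.

The block $\tilde F_0$ and the final chain are $O^*(1)$-Lipschitz in the shifts. The other blocks enter (7) with total weight at most $4\cdot2^{-h}\le2^{-D}$. So $\tilde\Psi$ is $O^*(1)$-Lipschitz in the shifts.

Since $F_0(\mathbf t^0)=0$, we have $0\le\Psi(\mathbf t^0)\le2^{-h}(m+13n)\le2^{-M}$. All node values at $\mathbf t^0$ are dyadic numbers of polynomial length.

**Admissibility.** Suppose $\tilde\Psi(\mathbf t)\le1/10$. Then the exact value $F_0(\mathbf t)$ is at most $1/8$. So all $|t_j|<7$, and $q_i+q_j\le13/8$ whenever $i\ne j$.

If $|t_i|\le3$, then $q_i=1$. For every $j\ne i$ this gives $q_j\le5/8$, and so $|t_j|>3$. For $(i,j,\epsilon)\in\mathcal F$ it gives $r_{j,\epsilon}\le7/8$, and so $\operatorname{sign}(t_j)\ne\epsilon$. Thus $\mathbf t$ is admissible.

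**Stationary points.** Continue to assume $\tilde\Psi(\mathbf t)\le1/10$. If all $|t_j|\ge1/(4m)$, put $\mathbf v=\operatorname{sign}(\mathbf t)$. By fact 2 and $|t_j|<7$, the block $\tilde F_{m+1}$ is then locally affine, with

$$\partial\tilde F_{m+1}/\partial t_j\approx-S_j(\mathbf v). \tag{8}$$

*Case 1: all $|t_j|\ge1$.* We first show that $\tilde F_1,\dots,\tilde F_m$ are frozen.

If $C_k(\mathbf v)=1$, let $i$ minimize $|t_i|$. All other coordinates exceed $3$ in absolute value, so $\tilde E_{k,i,v_i}\approx1+k|t_i|\ge2$. The argument of the clip in $\tilde F_k$ is at least $3/2-O^*(\xi)$.

If $C_k(\mathbf v)=0$, then $\tilde E_{k,j,v_j}\approx0$ for every $j$ because of the cost-bit term. Also $\tilde E_{k,j,-v_j}\approx0$, because $1-k|t_j|\le0$. The argument of the clip is $\approx-1/2$. In both cases $\tilde F_k$ is frozen.

Now suppose that $\mathbf v$ is not a solution, and that $S$ flips coordinate $i^*$.

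- If some $j\ne i^*$ has $|t_j|<5$, move $t_j$ away from zero. The roundings $\tilde r$ and the term $[|t_j|-6]_+$ are frozen, and $\tilde q_j$ does not increase.
- Otherwise, move $t_{i^*}$ toward zero. We have $\tilde q_j\approx0$ for $j\ne i^*$. Since the flip is permitted, $\tilde r_{j,\epsilon}\approx0$ for $(i^*,j,\epsilon)\in\mathcal F$. So every term containing $q_{i^*}$ is frozen. The roundings are frozen too, and the term $[|t_{i^*}|-6]_+$ does not increase.

In either case $\tilde F_0$ does not increase, while $\tilde F_{m+1}$ has a negative derivative by (8). So $\mathbf t$ is not stationary.

*Case 2: $|t_i|<1$ for some $i$.* We show that $\mathbf t$ is never stationary. Fix the other coordinates, which exceed $3$ in absolute value, and let $t_i$ vary in $(-1,1)$. Let $\mathbf v^\epsilon$ be the vertex with $i$th coordinate $\epsilon$ and other coordinates $\operatorname{sign}(t_j)$.

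On this interval $\tilde F_0$ is constant. Indeed, $\tilde q_i$ and the term $[|t_i|-6]_+$ are constant, and every term containing $r_{i,\epsilon}$ has argument at most $5/8+1-7/4+O^*(\xi)<-\xi$.

For $j\ne i$, the ReLU defining $\tilde E_{k,j,\epsilon}$ is switched off by the term $[2-|t_i|]_+\ge1$, whatever the simulated cost bits are. In $\tilde E_{k,i,\epsilon}$, the simulated bit is $\approx C_k(\mathbf v^\epsilon)$ and the sum over $j\ne i$ is $\approx0$. Neither depends on $t_i$. This leaves three possibilities for each $k\in[m]$.

- If bit $k$ is $0$ at both vertices, the argument of the clip is $\approx-1/2$, and $\tilde F_k$ is constant.
- If it is $1$ at both, then $[1+kt_i]_++[1-kt_i]_+\ge2$ shows that $\tilde F_k$ is constant.
- If it is $1$ only at $\mathbf v^\epsilon$, then $\tilde F_k$ is a perturbation of $\operatorname{clip}([1+k\epsilon t_i]_+-1/2)$. It is affine with slope $\approx k\epsilon$ on a closed interval $J_k$ with endpoints $\approx\pm1/(2k)$, and constant on either side of $J_k$.

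Since $C$ is injective, there is a first bit $k$ at which the two vertices differ. Let $\mathbf v^\epsilon$ be the vertex where this bit is $1$, so that $C(\mathbf v^{-\epsilon})<C(\mathbf v^\epsilon)$. Consider moving $t_i$ in direction $-\epsilon$.

If the derivative of $\tilde F_k$ in this direction is nonzero, it is at most $-1/2$. All earlier blocks are constant. By (7), the derivative of $\tilde\Psi$ is at most $2^{-hk}(-1/4+4\cdot2^{D-h})<0$.

Suppose instead that this derivative is zero. Then $t_i$ is not interior to $J_k$, so $|t_i|\ge1/(2k)-O^*(\xi)\ge1/(4m)$. Consequently $t_i$ lies outside every $J_{k'}$ with $k'>k$, and (8) applies. Only $\tilde F_k$ and $\tilde F_{m+1}$ can vary near $t_i$.

- If $\operatorname{sign}(t_i)=-\epsilon$, then flipping $i$ raises the cost, so $S_i(\mathbf v)=-\epsilon$. By (8), direction $-\epsilon$ is a descent direction.
- If $\operatorname{sign}(t_i)=\epsilon$, then $t_i$ is not an endpoint of $J_k$ either, since direction $-\epsilon$ would enter $J_k$. So $\tilde F_k$ is locally constant, and direction $S_i(\mathbf v)$ is a descent direction by (8).

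**Scaling.** Let $B=O^*(1)$ be an integer bounding all gate values and coefficients above. Replace the identity gates by $t_j/B$ and divide every constant $a_0$ by $B$. The new circuit computes $\Phi=\Psi/B$. The gate values in a $\xi$-perturbation of $\Phi$ are $1/B$ times those in a $B\xi$-perturbation of $\Psi$. All claims follow. ∎

### B. Proof of Lemma 3

We use the following consequence of Cramer's rule.

**(I)** If an affine function has absolute value at most $\delta$ at $d+1$ affinely independent integer points of norm at most $U$, then its coefficients are at most $\delta\,\mathrm{poly}(U)$. This remains true if the points are moved by a sufficiently small inverse polynomial in $U$.

**Centers.** Put $Q=(Kd)^d+1$ and $A=dQK^{d-2}+1$. A candidate center of type $j$ is a polynomial

$$\mathbf c(X)=(X-j)\,p(X)-A(X-j)^2,$$

where $p$ has degree at most $d-2$ and its $d-1$ coefficients lie in $[Q]$. It satisfies $\ell_j(\mathbf c)=0$ and $\ell_l(\mathbf c)\le-1$ for $l\ne j$. The map $p\mapsto\mathbf c$ is an affine bijection from $\mathbb R^{d-1}$ onto $\ker\ell_j$.

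We choose $d$ centers of each type, one at a time, so that every set of at most $d+1$ centers is affinely independent. A new center of type $j$ must avoid the affine hulls of at most $(Kd)^d$ sets of at most $d$ earlier centers. No such hull contains $\ker\ell_j$, since fewer than $d$ earlier centers lie in that hyperplane. Each hull therefore excludes at most a $1/Q$ fraction of the candidates. A valid candidate remains, and exhaustive search finds it in polynomial time.

**Clusters.** For $a\in[d-1]$ let $\mathbf k_{j,a}=\mathbf e_a-j^a\mathbf e_0$. These vectors form a basis of $\ker\ell_j$. The set

$$T_j=\{-2\mathbf e_0,\,-\mathbf e_0\}\cup\{-\mathbf e_0+\mathbf k_{j,a}:a\in[d-1]\}$$

is the vertex set of a simplex, and $\ell_j$ takes the values $-1$ and $-2$ on it.

The **cluster** of a center $\mathbf c$ of type $j$ consists of the anchor $\Lambda\mathbf c$ and the guard simplices $\Lambda\mathbf c\pm W\mathbf k_{j,a}+T_j$ for $a\in[d-1]$. We also add the **deep guards** $-\Lambda\mathbf e_0+T_1$.

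The parameters are chosen in the following order. The integer $W$ is a large polynomial in $K$. Let $R=W\,\mathrm{poly}(K)$ bound the diameter of a cluster together with its perturbed copy. The integer $\Lambda$ is at least $R$ times a large polynomial in $K$. Finally, $\eta_0$ is a small inverse polynomial in $\Lambda$. The stated inequalities for the $\ell_l$ then hold.

Consider a network as in the lemma. Say that a neuron **cuts** a perturbed cluster if its function $u$ takes both strict signs on it. A neuron that does not cut a cluster contributes an affine function there.

**Every cluster is cut exactly once.** If no neuron cut a cluster, then $f$ would agree on it with an affine function. That function is at most $2\eta_0$ in absolute value on a guard simplex, so by (I) it is below $1/2$ at the anchor. This is impossible.

If $u$ cuts the cluster of $\mathbf c$, then $|u(\Lambda\mathbf c)|\le R\|\nabla u\|$. The function

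$$\hat u(\mathbf x)=\frac{u(\Lambda\mathbf x)}{\Lambda\|\nabla u\|}$$

has a unit gradient and satisfies $|\hat u(\mathbf c)|\le R/\Lambda$. By (I), this cannot happen at $d+1$ centers. There are $Kd$ clusters and $K$ neurons. Hence every neuron cuts exactly $d$ clusters, and every cluster is cut by exactly one neuron.

**Every neuron cuts clusters of one type.** Let $u$ cut a cluster of type $j$. On the part of the cluster lying in either closed half-space of $u$, the network agrees with an affine function. By (I), a half-space containing the anchor cannot contain a whole guard simplex. So every guard simplex has a point strictly on the other side. Using both signs of $\pm W\mathbf k_{j,a}$, we obtain

$$|\nabla u\cdot\mathbf k_{j,a}|\le\frac{\mathrm{poly}(K)}{W}\|\nabla u\|\qquad(a\in[d-1]).$$

Suppose this also held for a type $j'\ne j$. Since $\mathbf k_{j,1}-\mathbf k_{j',1}=(j'-j)\mathbf e_0$, every coordinate of $\nabla u$ would be at most $\mathrm{poly}(K)\|\nabla u\|/W$ in absolute value. This is impossible for large $W$. We may therefore number the neurons so that neuron $j$ cuts exactly the clusters of type $j$.

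**Signs and orientations.** Put $\beta_j=\hat u_j(\mathbf e_0)$. Apply (I) to $\hat u_j-\beta_j\ell_j$ at $\mathbf e_0$ and the $d$ centers of type $j$. The coefficients of this function are at most $\mathrm{poly}(K)R/\Lambda$. Since $\hat u_j$ has a unit gradient, $|\beta_j|\ge1/\mathrm{poly}(K)$.

Let $u_j^*=\operatorname{sign}(\beta_j)\,u_j$. If $\mathbf x$ is a perturbed deep guard or a perturbed anchor of another type, then $\mathbf x/\Lambda$ has norm $\mathrm{poly}(K)$ and $\ell_j(\mathbf x/\Lambda)\le-1/2$. At all these points,

$$u_j^*(\mathbf x)\le-\Lambda\|\nabla u_j\|/\mathrm{poly}(K). \tag{9}$$

The identity $[-u]_+=[u]_+-u$ lets us write $f=H+\sum_js_j[u_j^*]_+$ with $H$ affine. At the deep guards $f=H$, so (I) gives $|H|\le1/4$ on the whole perturbed frame.

At an anchor of type $j$ it follows that $s_j[u_j^*]_+\ge1/2$. Hence $z_j>0$ and $\|\nabla u_j\|\ge1/(2R)$. By (9), $u_j^*\le-1$ at the deep guards.

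If $u_j=-u_j^*$ for some $j$, then $f\ge1$ at the deep guards, since all output weights are positive. This contradicts their labels. Thus $u_j=u_j^*$ for every $j$, and (9) completes the proof. ∎

## VII. Related Work

**Loss landscape.** Arora et al. [8] train one-hidden-layer networks globally by solving a convex program in every cell. Liu [9] uses convexity in the merged weights to show that differentiable local minima are optimal within their cells, and studies minima with one neuron on a cell boundary. Theorem 1 rests on this convexity and on the neuron-wise test of [2]. Wu, Şimşek and Ged [11] characterize local minima among directional stationary points. The complexity of stationarity testing is studied in [3], [15].

**Global training.** Training to global optimality is NP-hard in dimension two [1], and $\exists\mathbb R$-complete with two inputs and two outputs [16]. Forcing the positions of neurons by counting, and storing variables in slopes, are techniques found in [16]. That reduction relies on exact positions of samples and exact fitting.

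**Complexity of local search.** PLS was introduced in [10]. PLS-complete problems include local Max-Cut and stable states of Hopfield networks [17], where the search is over the states of a fixed network. For smooth objectives specified by general circuits or programs, the complexity of finding approximate stationary points is determined in [18], [19]. Hardness of local optima in contrastive learning is shown in [20]. Oracle lower bounds for nonsmooth functions appear in [21]. Nesterov's nonsmooth Chebyshev–Rosenbrock function [22] is an earlier example of an exponentially long piecewise linear valley.

**Smoothed analysis.** Polynomial smoothed bounds for local search appear in [4]–[6]. Michel and Scott [23] prove a superpolynomial smoothed lower bound for a particular local search method. Deriving smoothed hardness from a reduction that tolerates inverse-polynomial errors goes back at least to Chen, Deng and Teng [24] for Nash equilibria. For neural networks, smoothed hardness is known for learning [25] and for exact verification [26].

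**Comparisons with our work.** The closest works on ReLU networks test a given point [2], [3] or concern global optimization [1], [16]. Neither kind of result gives hardness of finding a local minimum. In our setting a solution always exists, and the local search of Theorem 1 takes polynomial time per step. The lower bounds of [18], [19], [21] are free to choose a general objective function. Ours uses the ordinary squared loss in constant input dimension, applies to every algorithm, and holds throughout a neighborhood of inverse-polynomial radius in the space of datasets.

## VIII. Conclusions

We have shown that improving a one-hidden-layer ReLU network to a local minimum is PLS-complete in every fixed dimension $d\ge7$. Inverse-polynomial noise on all inputs and labels removes neither the hardness nor the exponentially long descent paths.

As usual in smoothed analysis, the unperturbed instance is chosen by an adversary, and here this includes the initial point. The valleys we construct have exponentially small slopes. Our results are therefore consistent with polynomial-time algorithms for approximate Goldstein stationarity [27]. They show that getting close to a true local minimum is a harder task, unless PLS is easy. The smoothed complexity remains open for dimensions $d\le6$, for fixed width in growing dimension, and for random initialization.
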